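# Exact Second Order Learning Is Not Deep

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order optimization is expected to reach the early layers of a network where the gradient fails to. We prove that the exact Newton method does the opposite. Take any twice differentiable network that ends in a few dense ReLU layers, and a mini-batch whose size is at most a fixed fraction of their width. Under conditions that hold at random initialization, the minimal-norm Newton direction is exactly zero outside the last layers. With at least as many outputs as patterns and a least-squares cost, only the output layer ever changes during training, and the method cannot learn a single neuron. For leaky ReLU networks with scalar output we find the necessary and sufficient condition for confinement to the last two layers. It allows every batch size below the width. In both of these cases, higher derivatives supply no correction to the Newton direction. Light damping replaces the zeros by a geometric decay with the distance from the output, even when the gradient has the same size in every layer.

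## Key Contributions

- A screening theorem: two consecutive rigid layers hide everything below them from the Newton direction, whatever the architecture (Theorem 1);
- Rigidity of ReLU layers for mini-batches (Theorem 2);
- An exact criterion for leaky ReLU networks, with its sharp batch size (Theorem 3);
- The collapse of higher-order corrections (Corollary 4);
- Geometric decay of the damped Newton direction (Theorem 5);
- Validity at random initialization and along a training run, and failure to learn one neuron (Proposition 6, Theorem 7, Corollary 8).

## 1 Introduction

A deep network is useful because its inner layers learn a representation of the data. Gradient descent can be slow to train these layers, and curvature information has long been proposed as the remedy [2]. Practical methods replace the Hessian by a positive approximation or damp it heavily. It is natural to ask what would be gained by using the exact Newton direction.

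Mehouachi and Kasmi [1] computed this direction for a single pattern by means of a second-order Lagrangian, the Sifrian. They proposed three criteria for a second-order method: Cost, Convexity and Capacity. They left open the multi-pattern case and a higher-order "Halley Deep Learning". In their solution the hidden states do not vary, and without regularization only the last bias moves. This could be an artifact of using one pattern, which one bias can always fit. A batch cannot be fitted in that way.

Exact directions remain an active subject. Newton-MR is built on the pseudo-inverse of the Hessian [3]. Rahimi [4] solves damped Hessian systems in time linear in the depth, with very deep networks in view. Riedl, Spiliopoulos and Sirignano [5] prove convergence of a regularized Newton method for wide shallow networks. On the negative side, Newton's method is attracted by saddle points [6]. Wadia et al. [7] show a loss of information by relating second-order training to whitening in linear and linearized models. Buffelli et al. [8] observe that exact Gauss-Newton training barely changes the representations of reversible networks. We know of no earlier result showing that the multi-pattern Newton direction of a finite nonlinear network vanishes on whole layers.

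We prove such results here, for batches proportional to the width. The obstacle they reveal concerns Capacity, so a faster solver cannot remove it.

The mechanism combines two known observations. Newton's flow shrinks the gradient without turning it [9]. And the gradient of a dense layer, being of low rank with sparse factors, can reveal the inputs of that layer, as gradient inversion attacks show [10]. A step that may only shrink the gradient therefore cannot change those inputs. We borrow the word *rigid* from matrix completion [11].

Section 2 sets up the Newton system for a batch. Section 3 proves the screening theorem and applies it to ReLU. Section 4 treats leaky ReLU and higher orders, and Section 5 treats damping. Section 6 turns to random networks and training. Each theorem is stated at the end of the derivation that proves it.

## 2 Feed-Forward Network and Its Newton System

### 2.1 The model and backpropagation

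A batch has $B$ patterns, stored as columns. The network consists of a *backbone* followed by a *head* of $n\ge2$ dense layers.

The backbone is any map $\varphi\mapsto X_0(\varphi)\in\mathbb R^{d_0\times B}$ that is $C^2$ near the current parameters $\varphi$. It may contain convolutions, attention, normalization or shared weights. It may also be absent, in which case $X_0$ is the data.

Write $\bar X$ for $X$ with a row of ones appended. The head has parameters $\Theta_k=[W_k,\beta_k]$ and computes
$$A_k=\Theta_k\bar X_{k-1}\in\mathbb R^{d_k\times B},\qquad X_k=F(A_k)\quad(k<n),\qquad J=\sum_{p=1}^B\ell_p(A_ne_p).$$
The losses $\ell_p$ are $C^2$. The activation $F$ is $C^2$ near each current pre-activation, with $F''=0$ at those where $F'=0$. This covers sigmoid and tanh, as well as ReLU and leaky ReLU away from their kink.

We call $D_k=F'(A_k)$ the *gates*. Entrywise product and quotient are written $\circ$ and $\oslash$. Matrix norms are Frobenius norms unless marked otherwise.

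Backpropagation gives the errors $\Delta_k=\partial J/\partial A_k$ and the blocks of the gradient $g$:
$$\Delta_k=D_k\circ(W_{k+1}^T\Delta_{k+1}),\qquad g_k=\Delta_k\bar X_{k-1}^T,\qquad g_0=\mathcal D^T(W_1^T\Delta_1).$$
Block $0$ belongs to the backbone, and $\mathcal D$ is the differential of $X_0$.

Let $H$ be the Hessian of $J$ in all parameters $\theta=(\varphi,\Theta)$. The Newton system is $HN=g$. Since $H$ is usually singular, the *Newton direction* is $H^+g$, with $H^+$ the Moore–Penrose inverse. When the system is solvable, this is its minimal-norm solution and the limit of $(H+\mu I)^{-1}g$ as $\mu\to0$.

### 2.2 The Sifrian equations for a batch

Consider a direction $N=(N_0,\dots,N_n)$, with $N_k=[V_k,\eta_k]$ for $k\ge1$. A dot denotes the derivative along $N$. Put $Z_k=\dot X_k$, and write $\bar Z_k$ for $Z_k$ with a row of *zeros* appended.

For $\epsilon\in\{0,1\}$, set $E_k=\dot\Delta_k-\epsilon\Delta_k$. The value $\epsilon=1$, our default, describes the Newton system. The value $\epsilon=0$ describes the kernel of $H$. With $\Gamma_k=F''(A_k)\circ(W_{k+1}^T\Delta_{k+1})$, differentiation gives
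$$\dot A_k=W_kZ_{k-1}+N_k\bar X_{k-1},\qquad Z_k=D_k\circ\dot A_k,\qquad Z_0=\mathcal DN_0,\tag{1}$$
$$E_k=D_k\circ(W_{k+1}^TE_{k+1}+V_{k+1}^T\Delta_{k+1})+\Gamma_k\circ\dot A_k\qquad(1\le k<n),\tag{2}$$
$$(HN-\epsilon g)_k=E_k\bar X_{k-1}^T+\Delta_k\bar Z_{k-1}^T\qquad(1\le k\le n),\tag{3}$$
$$(HN-\epsilon g)_0=\mathcal D^T(W_1^TE_1+V_1^T\Delta_1)+\mathcal QN_0.\tag{4}$$
Here $\mathcal Q$ is the Hessian of $\varphi\mapsto\langle W_1^T\Delta_1,X_0(\varphi)\rangle$, with the first factor held fixed.

These are the equations of [1] and [12] in matrix form. The shift by $\Delta_k$ makes them homogeneous: the only source term is in $E_n$.

## 3 Rigid Layers Screen the Network

### 3.1 Rigidity

A pair $(Z,E)$ is *admissible* for layer $k$ if $Z$ vanishes wherever $D_{k-1}$ does and $E$ vanishes wherever $D_k$ does. There is no condition on $Z$ when $k=1$, and none on $E$ when $k=n$. By (1) and (2), the pair $(Z_{k-1},E_k)$ is always admissible.

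Layer $k$ is **rigid** if the only admissible solution of
$$E\bar X_{k-1}^T+\Delta_k\bar Z^T=0\tag{5}$$
is $Z=0$, $E=0$.

Suppose that $\bar X_{k-1}$ and $\Delta_k$ have rank $B$. Multiplying (5) by $\Delta_k^+$ and substituting back gives a $B\times B$ matrix $M$ with
$$\bar Z=\bar X_{k-1}M,\qquad E=-\Delta_kM^T,\qquad \mathbf 1^TM=0.\tag{6}$$
The last identity is the last row of the first.

Call a neuron *inactive* on pattern $p$ if its gate there is zero, and *active* otherwise. Given the two rank assumptions, either of the following conditions implies rigidity.

- **(In)** For each $p$, the rows of $X_{k-1}$ inactive on $p$, together with $\mathbf 1^T$, have rank $B$. These rows annihilate column $p$ of $M$, so $M=0$.
- **(Out)** For each $p$, the rows of $\Delta_k$ inactive on $p$ have rank $B-1$. Their kernel is then $\mathbb Re_p$, and it contains row $p$ of $M$. Thus $M$ is diagonal, and $\mathbf 1^TM=0$ gives $M=0$.

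### 3.2 The screening theorem

Let layers $j$ and $j+1$ be rigid, and suppose that $HN-\epsilon g$ vanishes in blocks $0,\dots,j+1$. By (3), $Z_j=0$ and $E_j=0$. Let $N'$ be $N$ with blocks $0,\dots,j$ set to zero. We claim that
$$HN'=HN.\tag{7}$$

Both directions have $Z_j=0$ and the same blocks above $j$. They therefore have the same $\dot A_k$ and $E_k$, and the same block (3), for every $k>j$.

Both also have $\Gamma_j\circ\dot A_j=0$, because $D_j\circ\dot A_j=0$. By (2) they have the same $E_j$, namely zero. For $N'$, equations (1) and (2) now give $Z_k=0$ and $E_k=0$ at all lower layers. So blocks $0,\dots,j$ of $HN'-\epsilon g$ vanish, which proves (7).

If the Newton system is solvable, apply (7) to $N=H^+g$. Minimality of the norm forces $N=N'$.

If it may be unsolvable, assume that layer $j+2$ is rigid as well. Let $\nu$ be the projection of $g$ on $\ker H$, and let $\nu'$ be $\nu$ with blocks $0,\dots,j+1$ set to zero. By (7), with $\epsilon=0$ and $j+1$ in place of $j$, we have $\nu-\nu'\in\ker H$. This vector has $Z_{j+1}=0$ and no higher blocks, so it does not change the outputs to first order. Hence
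$$\|\nu-\nu'\|^2=\langle\nu,\nu-\nu'\rangle=\langle g,\nu-\nu'\rangle=0.$$
For $N=H^+g$, the vector $HN-g=-\nu$ thus vanishes in blocks $0,\dots,j+1$. Again (7) and minimality give $N=N'$.

> **Theorem 1 (screening).** Let layers $j$ and $j+1$ be rigid.
>
> 1. Every solution of $HN=g$ has $Z_j=0$.
> 2. If the system is solvable, or if layer $j+2$ is also rigid, then $H^+g$ is zero on the backbone and on layers $1,\dots,j$.

Part 1 uses only (3) and admissibility. It remains true when a regularizer of the hidden states is added to $J$ and included in the errors $\Delta_k$, as in [1].

### 3.3 Case of the ReLU activation function

Fix the backbone, and let the losses be real analytic. A *cell* is a set of head parameters on which all hidden pre-activations have fixed nonzero signs. The finitely many cells cover everything but a null set.

On a cell, a ReLU or leaky ReLU network agrees with the *gated model* $X_k=D_k\circ A_k$ with constant gates. That model is analytic in $\Theta$ on the whole parameter space. A full-rank condition therefore holds almost everywhere in the cell as soon as it holds at one *witness* for the gated model. The witness need not lie in the cell.

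Let $F$ be ReLU, let $B\ge2$, and let $\bar X_0$ have rank $B$. The batch is **separated** if, in every hidden layer and for all $p\ne q$, at least $2B$ neurons are active on $q$ and inactive on $p$. Assuming this, we build witnesses for the rigidity of layers $1,\dots,m$, where $m\in\{n-1,n\}$ and $m\ge2$.

Fix $p$. In each hidden layer choose $2B$ distinct neurons $i(q),i'(q)$, $q=1,\dots,B$, that are active on $q$ and, for $q\neq p$, inactive on $p$. Let $P_k$ and $Q_k$ be the zero-one matrices with ones at $(i(q),q)$ and $(i'(q),q)$ respectively. Choose $\Theta_1$ so that $A_1=P_1$. For $2\le k\le m$, set
$$\beta_k=0,\qquad W_k=A_k^*P_{k-1}^T+U_kQ_{k-1}^T,\qquad A_k^*=P_k\ \text{ for }k<m.$$
Whatever the matrices $U_k$, we get $X_k=P_k$ for $1\le k<m$ and $A_m=A_m^*$. We can give $\Delta_m$ rank $B$ in two situations.

- **Many outputs, $m=n$.** Choose $A_n^*$ so that the vectors $\nabla\ell_p$ are independent. This is possible for least squares if $d_n\ge B$. It is possible for softmax cross-entropy if $d_n>B$, since each gradient ranges over an open subset of $\mathbf 1^\perp$.
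- **Gates $D_{n-1}$ of rank $B$, $m=n-1$.** Take $A_{n-1}^*=0$ and $W_n=u\mathbf 1^T$. Then $\Delta_{n-1}=D_{n-1}\operatorname{diag}(\langle u,\nabla\ell_q(\beta_n)\rangle)_q$. If no loss is constant, some $u$ and $\beta_n$ make the diagonal factor invertible.

Now choose $U_m,\dots,U_2$ in this order so that $U_k^T\Delta_k=I$. Each choice gives $Q_{k-1}^T\Delta_{k-1}=I$ and leaves the higher errors unchanged.

At this witness, $\bar X_{k-1}$ and $\Delta_k$ have rank $B$ for $k\le m$. For the pattern $p$, condition (In) holds at layers $2,\dots,m$ and (Out) holds at layer $1$. As $p$ was arbitrary, layers $1,\dots,m$ are rigid almost everywhere in the cell.

With many outputs, the Newton system is also solvable. For $\nu\in\ker H$, rigidity of layer $n$ gives $\nabla^2\ell_p\,\dot A_ne_p=0$ for every $p$. For both losses $\nabla\ell_p$ lies in the range of $\nabla^2\ell_p$, so $\langle g,\nu\rangle=0$. Theorem 1 now applies.

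> **Theorem 2 (ReLU heads).** Take any backbone, a ReLU head, and a batch with $B\ge2$ and $\operatorname{rank}\bar X_0=B$. The following holds at almost every head parameter for which the batch is separated.
>
> 1. For least squares with $d_n\ge B$, or cross-entropy with $d_n>B$, all layers of the head are rigid. The Newton system is solvable, and $H^+g$ is zero outside the output layer.
> 2. For any number of outputs and any nonconstant analytic losses, suppose $n\ge3$ and $\operatorname{rank}D_{n-1}=B$. Then layers $1,\dots,n-1$ are rigid. If the system is solvable, $H^+g$ is zero outside the last two layers. If $n\ge4$, it is in all cases zero outside the last three.

## 4 Case of the Leaky ReLU: an Exact Criterion

The closed form of [1] was derived for a strictly monotone piecewise linear activation. No gate then vanishes, and the motions (6) are admissible. We show that they are nevertheless absent from the Newton direction.

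In Sections 4.1–4.3 there is no backbone, $n\ge3$, and $F$ has slopes $1$ and $\kappa\in(0,1)$. The output is scalar and the cost is least squares. We assume $B\ge2$, $\operatorname{rank}\bar X_0=B$ and $d_1,\dots,d_{n-2}\ge B$. We abbreviate
$$m=n-2,\qquad D=D_{n-1},\qquad w=W_n^T,\qquad\dot w=V_n^T,\qquad r=\Delta_n^T,\qquad e=E_n^T.$$
Thus $r$ is the residual vector.

If $\bar X_{k-1}$ has rank $B$, then $A_k$ can be prescribed freely. By induction, $\bar X_0,\dots,\bar X_m$ have rank $B$ almost everywhere. Likewise $\mathbf 1^Tr$ and all entries of $w$ and $r$ are almost everywhere nonzero. We assume these properties.

Call $D$ **irreducible** if there is no splitting $\mathbb R^B=S_1\oplus S_2$ into nonzero subspaces with every row of $D$ in $S_1\cup S_2$. An irreducible $D$ has rank $B$.

### 4.1 The last two layers

Let $D$ be irreducible and let $HN=\epsilon g$. The error $\Delta_{n-1}=\operatorname{diag}(w)D\operatorname{diag}(r)$ has rank $B$, so (6) applies at layer $n-1$. By (2), we also have $E_{n-1}=D\circ(we^T+\dot wr^T)$. Comparing the two expressions gives
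$$\operatorname{diag}(\dot w\oslash w)\,D=DM',\qquad M'=-\operatorname{diag}(e\oslash r)-\operatorname{diag}(r)M^T\operatorname{diag}(r)^{-1}.$$

Every row of $D$ is thus a left eigenvector of $M'$. These rows span $\mathbb R^B$, so irreducibility forces $M'=cI$ and $\dot w=cw$ for some scalar $c$. Then $M$ is diagonal, hence zero by (6), and $e=-cr$. The equation for the output bias reads $\mathbf 1^Te=0$, so $c=0$. We obtain
$$Z_m=0,\qquad E_{n-1}=0,\qquad E_n=0,\qquad V_n=0.\tag{8}$$

For $\epsilon=0$, the identity $E_n=0$ says that kernel vectors do not change the outputs to first order. They are orthogonal to $g$, so the Newton system is solvable.

### 4.2 The lower layers

Suppose for now that $\Delta_1,\dots,\Delta_m$ have rank $B$. By (6) and (8), there are matrices $M_0,\dots,M_m$ with
$$Z_k=X_kM_k,\qquad E_k=-\Delta_kM_{k-1}^T,\qquad \mathbf 1^TM_k=0,\qquad M_0=M_m=0.$$
For $2\le k\le m$, compute $\Delta_k^TN_k\bar X_{k-1}$ once from (1) and once from (2). With $Y_k=\Delta_k^TW_kX_{k-1}$ and $\lambda_k=\Delta_k^T\eta_k$, the result is
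$$\Delta_k^T\big[(X_kM_k)\oslash D_k\big]-Y_kM_{k-1}-M_{k-1}Y_k+\big[(\Delta_{k-1}M_{k-2}^T)\oslash D_{k-1}\big]^TX_{k-1}=\lambda_k\mathbf 1^T.\tag{9}$$
Together with $\mathbf 1^TM_k=0$, this is a square homogeneous system in $M_1,\dots,M_{m-1}$ and $\lambda_2,\dots,\lambda_m$. It is empty if $m=1$. We construct a witness at which it is nonsingular and the errors have rank $B$.

**The witness.** All diagonal matrices below are $B\times B$, padded with zeros. Choose $\Theta_1$ so that $A_1=\operatorname{diag}(1/D_1(p,p))$. For $2\le k\le m$, take $\beta_k=0$ and $W_k=\operatorname{diag}(1/D_k(p,p))$. Then $X_k=I$ for $1\le k\le m$.

Take $w=\delta\mathbf 1$ and an output bias different from every label. As $\delta\to0$, the residual tends to a vector $r^0$ with nonzero entries. For positive numbers $\omega_p$, choose $W_{n-1}$ so that $W_{n-1}^TD\operatorname{diag}(r^0)=\operatorname{diag}(\omega_p)$. Then
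$$\Delta_k/\delta\longrightarrow\operatorname{diag}\big(\omega_pD_k(p,p)\big)\qquad(1\le k\le m).$$
These limits have rank $B$. A common factor in the errors only rescales $\lambda_k$ in (9). By continuity, it suffices to prove nonsingularity at the limit.

**Nonsingularity.** At the limit, entry $(p,q)$ of (9) is
$$\omega_p\frac{D_k(p,p)}{D_k(p,q)}M_k(p,q)-(\omega_p+\omega_q)M_{k-1}(p,q)+\omega_q\frac{D_{k-1}(q,q)}{D_{k-1}(q,p)}M_{k-2}(p,q)=\lambda_k(p).$$
Collecting the layers, write this as $T_{pq}M(p,q)=\lambda(p)$. Here $T_{pq}=-\omega_pU_{pq}-\omega_qL_{pq}$, where $U_{pq}$ and $L_{pq}$ are fixed upper and lower triangular matrices with unit diagonal. Moreover $T_{pp}=-\omega_p\Lambda$, where $\Lambda=\operatorname{tridiag}(-1,2,-1)$ is invertible.

Take $\omega_p=t^{2p}$ with $t$ large. Every $T_{pq}$ is then invertible, with $\|T_{pq}^{-1}\|=O(1/\max(\omega_p,\omega_q))$. The constraints $\mathbf 1^TM_k=0$ become
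$$\sum_p\Big(\sqrt{\omega_p\omega_q}\;T_{pq}^{-1}\Big)\frac{\lambda(p)}{\sqrt{\omega_p}}=0\qquad(q=1,\dots,B).$$
The diagonal blocks equal $-\Lambda^{-1}$ and the other blocks are $O(1/t)$. Hence $\lambda=0$ and $M=0$, as required.

Almost everywhere in the cell, every Newton solution therefore has
$$Z_k=0,\qquad E_k=0\qquad(1\le k\le m).\tag{10}$$
Since no gate vanishes, (1) gives $N_k\bar X_{k-1}=0$ for these layers. The proof of (7) used rigidity only to obtain $Z_j=0$ and $E_j=0$. It applies with $j=m$, so $H^+g$ vanishes on layers $1,\dots,m$.

### 4.3 The converse

Let $D$ be reducible, with splitting $S_1\oplus S_2$. Suppose that some Newton solution vanishes on layers $1,\dots,m$.

Equation (3) gives $E_{n-1}=0$ and $E_{n-2}=0$. The first identity means $we^T+\dot wr^T=0$, so $\dot w=cw$ and $e=-cr$. As before, the output bias gives $c=0$. Equation (2) at layer $n-2$, equation (3) at layer $n$, and $e=0$ now yield
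$$V_{n-1}^T\operatorname{diag}(w)D=0,\qquad Z_{n-1}r=0,\qquad r=Z_{n-1}^Tw+\eta_n\mathbf 1.$$

Divide the neurons into two groups according to the subspace containing their row of $D$. This splits $Z_{n-1}^Tw$ as $u_1+u_2$. The first equation above consists of linear relations among the rows of $D$, so it holds within each group. The weights $V_{n-1}$ therefore contribute nothing to $u_j$, and
$$u_j^T=\sum_{i\text{ in group }j}w_i\,\eta_{n-1}(i)\,D(i,\cdot),\qquad\text{so that } u_j\in S_j.$$
The second equation gives $r^Tu_1=r^Tu_2=0$. The third then gives $\eta_n=\|r\|^2/\mathbf 1^Tr$. If $P$ projects on $S_1$ along $S_2$, the identity $r^Tu_1=0$ becomes
$$(r^TPr)(\mathbf 1^Tr)=\|r\|^2\,(r^TP\mathbf 1).\tag{11}$$

This is not a polynomial identity in $r$. Otherwise the irreducible real polynomial $\|r\|^2$ would divide $r^TPr$, which equals $\|r\|^2$ on $S_1$ and $0$ on $S_2$. In the gated model $r$ takes every value, because $A_{n-1}$ is free. So (11) holds only on a null set of parameters.

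> **Theorem 3 (exact criterion).** Consider a leaky ReLU network with $n\ge3$ layers, scalar output and least-squares cost. Let $B\ge2$, $\operatorname{rank}\bar X_0=B$ and $d_1,\dots,d_{n-2}\ge B$. At almost every parameter, the following are equivalent:
>
> - the gate matrix $D_{n-1}$ is irreducible;
> - the Newton system has a solution that is zero on layers $1,\dots,n-2$.
>
> In that case $H^+g$ is such a solution. Moreover, a step of any length along any solution leaves $X_1,\dots,X_{n-2}$ exactly unchanged.

Irreducibility requires $B<d_{n-1}$, and it occurs for every such $B$. Indeed, the rows $\mathbf 1-(1-\kappa)e_p$ form a basis, and the further row $\mathbf 1$ has no zero coordinate in that basis. Every gate matrix is attained, since $A_{n-1}$ is free.

### 4.4 Towards higher orders

Take $N=H^+g$, either in the irreducible case of Theorem 3 or in Theorem 2(1) with least squares. In both cases every $E_k$ is zero.

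Along $\theta-tN$, for small $t$, all states and outputs are affine in $t$. In the leaky case this uses $V_n=0$. Since $E_n=0$, the residual is multiplied by $1-t$. By (2), $D_k\circ(V_{k+1}^T\Delta_{k+1})=0$, so every error is multiplied by $1-t$ as well. Finally, $\Delta_k\bar Z_{k-1}^T=0$ by (3).

> **Corollary 4.** In these two cases, $\nabla J(\theta-tN)=(1-t)\nabla J(\theta)$ for small $t$. Hence $\nabla^jJ[N,\dots,N,\cdot\,]=0$ for all $j\ge3$.

Thus $N$ also solves Halley's equation $(H-\tfrac12\nabla^3J[N])S=g$, and Chebyshev's correction is zero. The step $-N$ is a stationary point of the Taylor model of every order $j\ge2$.

## 5 The Damped Solution: a Vanishing Newton Direction

### 5.1 A balance equation between layers

We return to a general activation and loss, without backbone. Assume that layers $1,\dots,m$ are rigid, with $m\ge2$. There are then constants $a,b>0$ such that every admissible pair at these layers satisfies
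$$\|E\|\le a\|R\|,\qquad\|Z\|\le b\|R\|,\qquad\text{where }R=E\bar X_{k-1}^T+\Delta_k\bar Z^T.$$
Let $L$ bound the operator norms of the weights. Let $\varsigma>0$ be a lower bound on the absolute values of the nonzero gates. Let $\chi$ bound $|\Gamma_k(i,p)|/D_k(i,p)^2$ over those gates, so that $\chi=0$ is allowed for piecewise linear $F$. Put
$$\alpha=\frac{ab}{\varsigma},\qquad\alpha'=2abL+\chi b^2,\qquad\mu_*=\frac1{2\alpha+\alpha'}.\tag{12}$$

Let $(H+\mu I)N=g$, and write $\rho_k=\|N_k\|$ with $\rho_0=0$. We allow complex $\mu$ and use the Hermitian inner product. By (3),
$$\|E_k\|\le a|\mu|\rho_k,\qquad\|Z_{k-1}\|\le b|\mu|\rho_k\qquad(k\le m).$$
Set $\pi_k=\langle\dot A_k,E_k\rangle$ and $\pi_0=0$. As $E_k$ vanishes on the zero gates, $|\pi_k|\le\alpha|\mu|^2\rho_k\rho_{k+1}$ for $k<m$.

Pair (3) with $N_k$ to get $-\mu\rho_k^2=\langle N_k\bar X_{k-1},E_k\rangle+\langle V_k^T\Delta_k,Z_{k-1}\rangle$. Substituting (1) and (2) gives
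$$-\mu\rho_k^2=\pi_k+\overline{\pi_{k-1}}-2\operatorname{Re}\langle W_kZ_{k-1},E_k\rangle-\langle\Gamma_{k-1}\circ\dot A_{k-1},\dot A_{k-1}\rangle.\tag{13}$$
For $k=1$ only the first term on the right is present. The two estimates below follow the classical arguments for the decay of resolvents and of inverses of band matrices [13, 14].

### 5.2 Geometric decay

For real $0<\mu\le\mu_*$ and $k<m$, equation (13) implies
$$\rho_k\le\mu\alpha(\rho_{k-1}+\rho_{k+1})+\mu\alpha'\rho_k.$$
Suppose that $\rho_{k-1}\le\rho_k$, which holds for $k=1$. Since $1-\mu(\alpha+\alpha')\ge\mu_*\alpha$, we get $\rho_k\le(\mu/\mu_*)\rho_{k+1}$. This also continues the induction.

Next take $\mu=i\tau$ with any $\tau>0$. Then $\|N\|\le\|g\|/\tau$, and $\operatorname{Re}N=H(H^2+\tau^2I)^{-1}g$ is the Tikhonov solution of the Newton system. The imaginary parts of (13) telescope. With $\sigma_k=\rho_1^2+\dots+\rho_k^2$, we find for $k<m$
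$$\sigma_{k-1}\le\sigma_k\le\frac{|\pi_k|}{\tau}\le\frac{\alpha\tau}{2}(\sigma_{k+1}-\sigma_{k-1}).$$
Hence $\sigma_{k+1}\ge(1+4\mu_*/\tau)\,\sigma_{k-1}$.

> **Theorem 5 (vanishing Newton direction).** In a network without backbone, let layers $1,\dots,m$ be rigid, and define $\mu_*$ by (12). For $1\le k\le m$:
>
> 1. If $0<\mu\le\mu_*$, every solution of $(H+\mu I)N=g$ satisfies
> $$\|N_k\|\le(\mu/\mu_*)^{m-k}\,\|N_m\|.$$
> 2. For every $\tau>0$, the minimizer of $\|HN-g\|^2+\tau^2\|N\|^2$ satisfies
> $$\|N_k\|^2\le(1+4\mu_*/\tau)^{-\lfloor(m-k)/2\rfloor}\,\|g\|^2/\tau^2.$$

### 5.3 The stochastic case

For one pattern, every layer with $\Delta_k\neq0$ is rigid, whatever the activation. The last column of $R$ is $E$, and
$$R\begin{bmatrix}I\\-X_{k-1}^T\end{bmatrix}=\Delta_kZ^T.$$
We may therefore take $a=1$ and $b=\max_k\|\bar X_{k-1}\|/\|\Delta_k\|$.

Suppose that signals propagate well, in the following sense. The quantities $L$, $1/\varsigma$, $|F''|$ and $\|\bar X_k\|$ are at most $C\ge1$, and $\delta/C\le\|\Delta_k\|\le C\delta$ for all $k$. Every block of the gradient then has norm of order $\delta$. Yet (12) gives
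$$\mu_*\ge\frac{\delta}{5C^9},$$
independently of depth and width. For damping below half of this value, the Newton update loses at least a factor of two at each layer. The very bounds that prevent a vanishing gradient produce a vanishing Newton direction.

## 6 Applications

### 6.1 Random initialization

Let $F$ be ReLU or leaky ReLU, with lower slope $\kappa\in[0,1)$. Draw independent weights from $\mathcal N(0,2/d_{k-1})$ and biases from $\mathcal N(0,1)$.

Say that $X_k$ is *$\gamma$-regular* if $X_k^TX_k/d_k\succeq\gamma I$ and its diagonal entries are at most $1/\gamma$. Condition on a $\gamma$-regular $X_{k-1}$, and let $d_k\ge CB$. Below, $c$ and $C$ depend only on $\gamma$ and $\kappa$.

The rows of $A_k$ are independent copies of $z=z'+\sqrt\gamma\,\xi$. Here $\xi$ is standard Gaussian, and $z'$ is an independent centered Gaussian vector with bounded coordinate variances.

**Regularity propagates.** We use the small-ball method [15]. Fix a unit vector $v$. Given $z'$, the variable $\langle F(z),v\rangle$ is a sum of independent terms with bounded fourth central moment. Its conditional variance is at most $\gamma$ and has expectation at least $c$. The Paley–Zygmund inequality, applied conditionally to its square, gives
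$$\Pr\big(|\langle F(z),v\rangle|\ge c\big)\ge c.$$

As $v$ varies, these events have VC dimension $O(B)$. By the VC inequality, their empirical frequencies are all within $C\sqrt{B/d_k}+t$ of their probabilities, except with probability $2e^{-2d_kt^2}$. Thus $X_k^TX_k/d_k\succeq cI$, and Bernstein's inequality bounds the diagonal. So $X_k$ is $c$-regular except with probability $Ce^{-cd_k}$.

**Separation.** Each choice of signs for two coordinates of $z$ has probability at least $c$. For ReLU, a Chernoff bound and a union bound over pairs give separation, with a failure probability of the same form.

**Irreducibility.** A nonzero multilinear polynomial of degree at most two in a row of gates is nonzero with probability at least $c$. To see this, pick a monomial of top degree, and condition on $z'$ and on the coordinates of $\xi$ outside it. Some assignment of the remaining gates, at most two, gives a nonzero value. That assignment has probability at least $c$ when the corresponding coordinates of $z'$ are at most $C$ in absolute value, which happens with probability at least $1/2$.

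This applies to any nonzero linear form. It also applies to a product of two such forms, because the substitution $x^2=(1+\kappa)x-\kappa$ turns a nonzero homogeneous quadratic into a nonzero multilinear polynomial. A fresh row of gates therefore avoids any two given proper subspaces with probability at least $c$.

Expose the rows one at a time. Until they span $\mathbb R^B$, each raises the rank with probability at least $c$. After that, the matrices having all exposed rows as left eigenvectors form a space of dimension at most $B$, and all are diagonalizable. If one of them is not scalar, a fresh row avoids both one eigenspace and the sum of the others with probability at least $c$. This lowers the dimension.

After at most $2B$ successes only scalars remain. The gate matrix is then irreducible, since a splitting would supply a nonscalar projection. A Chernoff bound and induction over the layers finish the argument.

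> **Proposition 6.** Let $X_0$ be $\gamma$-regular, and let $d_{\min}$ be the smallest hidden width of the head. There are $c,C>0$, depending only on $n,\gamma,\kappa$, such that the following holds for $2\le B\le c\,d_{\min}$, with probability at least $1-Ce^{-cd_{\min}}$. Every gate matrix is irreducible, hence of rank $B$. For ReLU, the batch is also separated.

### 6.2 A whole training run

Theorems 2 and 3 exclude a null set, and training could conceivably fall into it. We show that it does not.

Fix $T$ batches and an initial backbone $\varphi_0$, and consider the iteration
$$\theta_{t+1}=\theta_t-s_tH_t^+g_t.$$
The initial head has a density. The step lengths are independent of it, and each has a density. They may all be equal.

With the backbone held at $\varphi_0$, let $N_t(\Theta)$ be the head part of $H_t^+g_t$. It is analytic wherever $H_t$ has the maximal rank for its cell, which is an open set of full measure. There, $\det(I-s\,\partial N_t)$ is a polynomial in $s$ that equals $1$ at $s=0$.

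By Fubini's theorem, for almost every $s$ the map $\Theta\mapsto\Theta-sN_t(\Theta)$ is a local diffeomorphism almost everywhere. It therefore carries laws with a density to laws with a density. The iterates of these maps almost surely avoid all the exceptional sets, and Theorems 2 and 3 apply by induction. In Theorem 2(1), the remaining hypotheses involve only layers that do not move.

> **Theorem 7.** The following holds almost surely.
>
> 1. In the setting of Theorem 2(1), suppose that every batch has $\operatorname{rank}\bar X_0=B$ and is separated at initialization. Then the backbone and all hidden layers keep their initial parameters during the whole run.
> 2. In the setting of Theorem 3, layers $1,\dots,n-2$ keep their initial parameters until the first step, if any, at which $D_{n-1}$ is reducible.

### 6.3 Capacity: a single neuron

Fix $n$ and $q\ge1$. Take a ReLU network without backbone, initialized as in Section 6.1, with input dimension $d$ and hidden widths between $d$ and $d^q$. Inputs are independent standard Gaussian vectors. The label is $\max(0,\langle u,x\rangle)\,e_1$, with $u$ uniform on the unit sphere. The network can represent this target exactly.

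Train on least squares with $2\le B\le\min(cd,d_n)$ for $T\le e^{cd}$ steps, with independently drawn step lengths as in Section 6.2. For small $c$, with probability tending to one, every batch is $\frac1{16}$-regular by the standard Gaussian singular value bounds, and separated by Proposition 6. By Theorem 7, the first output of the trained network then lies in the span $\mathcal V$ of the constant function and the initial features of layer $n-1$. This space has dimension at most $d^q+1$ and does not depend on $u$.

We finish with the usual dimension argument for fixed features [16, 17]. Fix an even $j>2q$. Let $h_j$ be the normalized Hermite polynomial, and put $f_u=h_j(\langle u,\cdot\rangle)$. The coefficient $\hat c_j$ of ReLU on $h_j$ is nonzero.

The operator $\mathbb E_u[f_u\otimes f_u]$ has Hilbert–Schmidt norm $(\mathbb E\langle u,u'\rangle^{2j})^{1/2}=O(d^{-j/2})$, where $u'$ is an independent copy of $u$. Let $\mathcal V_j$ be the projection of $\mathcal V$ on the Hermite functions of degree $j$. The expected squared norm of the projection of $f_u$ on $\mathcal V_j$ is then $O(d^{q-j/2})$, which tends to zero. The squared distance from the target to $\mathcal V$ is at least $\hat c_j^{\,2}\operatorname{dist}(f_u,\mathcal V_j)^2$. Markov's inequality gives the conclusion.

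> **Corollary 8.** With probability tending to one as $d\to\infty$, the population squared error of exact stochastic Newton training stays above $\hat c_j^{\,2}/2$ during all $T$ steps. This bound is positive and depends only on $q$.

## 7 Conclusion and Future Work

The degeneracy seen in [1] for one pattern persists for batches as large as a fraction of the width, and up to the width itself for leaky ReLU. The exact Newton direction trains only the last layers. A short ReLU head is enough to hide an arbitrary backbone from it. Light damping lets only an exponentially small update through.

The results have limits. They do not cover Gauss-Newton methods, saddle-free Newton, or the MK direction of [1], which is a layerwise rescaling of the gradient. Some bound on the damping in Theorem 5(1) is necessary, since heavy damping returns the gradient. In the regime studied here, departing from the exact Newton direction is what allows such methods to train the inner layers.

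Three cases remain open: ReLU batches larger than the width, damping between $\mu_*$ and the value that restores convexity, and smooth strictly monotone activations with several patterns. In the last case, under its rank assumptions, (6) still confines the first-order change of a layer's input states to $B(B-1)$ directions, however wide the layer is.

## References

1. F. B. Mehouachi and C. Kasmi. Exact Stochastic Second Order Deep Learning. arXiv:2104.03804, 2021.
2. J. Martens. Deep learning via Hessian-free optimization. ICML, 2010.
3. F. Roosta, Y. Liu, P. Xu and M. W. Mahoney. Newton-MR: Inexact Newton method with minimum residual sub-problem solver. EURO Journal on Computational Optimization, 2022.
4. A. Rahimi. The Hessian of tall-skinny networks is easy to invert. arXiv:2601.06096, 2026.
5. K. Riedl, K. Spiliopoulos and J. Sirignano. Convergence Analysis of Newton's Method for Neural Networks in the Overparameterized Limit. arXiv:2605.08352, 2026.
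6. Y. Dauphin et al. Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. NeurIPS, 2014.
7. N. Wadia et al. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. ICML, 2021.
8. D. Buffelli et al. Exact, tractable Gauss-Newton optimization in deep reversible architectures reveal poor generalization. NeurIPS, 2024.
9. S. Smale. A convergent process of price adjustment and global Newton methods. Journal of Mathematical Economics, 1976.
10. D. I. Dimitrov, M. Baader, M. N. Müller and M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.
11. A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. SIAM Journal on Matrix Analysis and Applications, 2010.
12. B. A. Pearlmutter. Fast exact multiplication by the Hessian. Neural Computation, 1994.
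13. J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Communications in Mathematical Physics, 1973.
14. S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. Mathematics of Computation, 1984.
15. V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. International Mathematics Research Notices, 2015.
16. G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
17. P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. COLT, 2020.
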